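# Variational Inference after Resolution of Singularities: A Short Proof and a Corrected Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of *Variational Inference via Resolution of Singularities* asserts that, after desingularization, a generalized gamma mean-field family recovers both the term $-\lambda\log n$ of the log evidence and the dimension-dependent part of its constant term. The first assertion is true. The second is false, so the theorem cannot be proved as stated. Under the same hypotheses, and for any multiplicity, we determine the optimal variational objective up to $o(1)$. The proof uses only the nonnegativity of the Kullback-Leibler divergence, one substitution, and two exchanges of suprema. We then characterize when the original constant is correct up to a dimension-free error, and give examples in which the error is linear in the dimension.

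## 1 Introduction

The posterior of a singular model, such as a neural network, need not be asymptotically Gaussian. Singular learning theory (Watanabe, 2009) provides a substitute for the Gaussian form. Let $K(w)$ be the Kullback-Leibler divergence from the truth to the model with parameter $w\in\mathbb R^d$, and let $\varphi$ be the prior. A **resolution map** $w=g(\xi)$ locally turns $K$ into a monomial, and the prior into a monomial times a positive function $b(\xi)$.

The paper *Variational Inference via Resolution of Singularities* (Anonymous, n.d.), henceforth VIRS, studies mean-field approximation in these coordinates. We adopt the hypothesis of its main result, Theorem 5.1:

$$K(g(\xi))=\xi^{2\boldsymbol k}=\prod_{j=1}^d\xi_j^{2k_j},\qquad \varphi(g(\xi))|g'(\xi)|=\xi^{\boldsymbol h}=\prod_{j=1}^d\xi_j^{h_j},\qquad \xi\in[0,1]^d. \tag{1}$$

The $k_j$ and $h_j$ are nonnegative integers, and some $k_j$ is positive. We call equation 1 the **standard form**.

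Put $\lambda_j=(h_j+1)/(2k_j)$, with $\lambda_j=\infty$ if $k_j=0$. The **real log canonical threshold** (RLCT) is $\lambda=\min_j\lambda_j$, and its **multiplicity** $m$ is the number of indices attaining the minimum. We number the coordinates so that $\lambda_1=\lambda$.

## 2 Variational inference in standard form

For a density $q$ on the cube, the deterministic **variational objective** and **normalized evidence** are

$$\Psi_K(q,g)=-nE_q\,\xi^{2\boldsymbol k}-\int q\log\frac{q}{\xi^{\boldsymbol h}}\,d\xi,\qquad \bar Z_K(n)=\int_{[0,1]^d}e^{-n\xi^{2\boldsymbol k}}\xi^{\boldsymbol h}\,d\xi. \tag{2}$$

Normalizing $\xi^{\boldsymbol h}$ by a constant $b$ adds $\log b$ to both $\Psi_K$ and $\log\bar Z_K$.

When $m=1$, we have $\bar Z_K(n)\sim Cn^{-\lambda}$, where $C$ is called the **leading coefficient**. For this case, and for the family $\mathcal Q_{(0,1]}$ of equation 8 below, Theorem 5.1 of VIRS states that

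$$\sup_{q\in\mathcal Q_{(0,1]}}\Psi_K(q,g)=-\lambda\log n+\log C(d), \tag{3}$$

where $C(d)$ is the part of $C$ that depends on $d$. The introduction of VIRS allows an additive error independent of $n$ and $d$. Its proof uses the value

$$C_{\rm VIRS}(d)=\prod_{j=1}^d\frac1{2k_j}\ \prod_{j=2}^d\frac1{2k_j(\lambda_j-\lambda)}. \tag{4}$$

**Contribution** Our main result, Theorem 5.1, is a short proof that

$$\sup_{q\in\mathcal Q_{(0,1]}}\Psi_K(q,g)=-\lambda\log n+\log C_{\rm mf}+o(1)$$

for an explicit constant $C_{\rm mf}$. This settles equation 3 as follows.

- If the error need only be bounded in $n$ for each fixed model, equation 3 is true. Theorem 5.1 proves this without the assumption $m=1$ and identifies the limiting error.
- If the error must vanish, tend to zero, or be bounded independently of $d$, equation 3 is **false**. This holds whether $C(d)$ is taken from equation 4 or from the true leading coefficient (Section 7).
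- With the true leading coefficient and a fixed RLCT, the limiting error is bounded independently of $d$ exactly when $\sum_{j\ge2}(\lambda_j-\lambda)^{-2}$ is bounded (Section 6).

## 3 The leading coefficient

No theorem of singular learning theory is needed once equation 1 is assumed. For $\beta>0$, define

$$B_j(\beta)=\int_0^1t^{h_j}e^{-\beta t^{2k_j}}\,dt. \tag{5}$$

The substitution $u=\beta t^{2k_1}$ gives

$$\beta^\lambda B_1(\beta)=\frac1{2k_1}\int_0^\beta u^{\lambda-1}e^{-u}\,du\ \uparrow\ A:=\frac{\Gamma(\lambda)}{2k_1}\qquad(\beta\to\infty). \tag{6}$$

The following lemma is used only in Sections 6 and 7, to compare the variational optimum with the evidence.

**Lemma 3.1.** *If $m=1$, the leading coefficient is*

$$C=A\prod_{j=2}^dC_j,\qquad C_j=\int_0^1t^{h_j-2k_j\lambda}\,dt=\frac1{h_j+1-2k_j\lambda}. \tag{7}$$

*Proof.* Write $v=\prod_{j\ge2}\xi_j^{2k_j}$. Integrating out $\xi_1$ gives

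$$n^\lambda\bar Z_K(n)=\int_{(0,1]^{d-1}}(nv)^\lambda B_1(nv)\prod_{j\ge2}\xi_j^{h_j-2k_j\lambda}\,d\xi_2\cdots d\xi_d.$$

Apply equation 6 and monotone convergence. $\square$

Since $C_j=1/(2k_j(\lambda_j-\lambda))$ for $k_j>0$, equation 4 differs from $C/\Gamma(\lambda)$ by an extra factor $\prod_{j\ge2}(2k_j)^{-1}$. Removing that factor does not rescue equation 3.

## 4 Related work

The generalized gamma family is due to Bhattacharya et al. (2020). By evaluating the objective at a chosen member, they obtain the lower bound $-\lambda\log n-O(1)$. They show that this order is sharp for $d=2$ by studying coordinate ascent. VIRS evaluates the objective with other rate parameters, expands the resulting incomplete gamma functions, and compares the outcome with a coefficient formula cited from Lin (2011). Wei & Lau (2023) tighten the lower bound of Bhattacharya et al. and state their result as an upper bound on the variational gap. Plummer et al. (2025) show in every dimension that coordinate ascent converges to one of $m$ locally attracting fixed points, each recovering the leading order of the log evidence. Our account of that paper rests on its abstract. We know of no earlier statement of the constant $C_{\rm mf}$ or of the failure of equation 3.

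Our ingredients are classical. Optimizing one factor by Gibbs' variational principle is the usual coordinate ascent update (Bishop, 2006, Chapter 10). Writing the logarithm as an envelope of its tangents is a standard variational device (Jordan et al., 1999). The exponential variables of Section 6 appear in Bhattacharya et al. (2020, Section 2.1).

The simplification comes from noticing that, once the first factor is optimized, the objective plus $\lambda\log n$ increases with $n$ to a sum of one-dimensional terms. This gives the upper and lower bounds together. No moment or entropy has to be evaluated, and no fixed point has to be analyzed.

## 5 The optimal generalized gamma mean-field approximation

The family $\mathcal Q_{(0,1]}$ consists of the products $q(\xi)=\prod_jq_j(\xi_j)$ of **truncated generalized gamma** densities

$$q_j(t)\propto t^{2k_j'\lambda_j'-1}\exp(-\beta_jt^{2k_j'})\,1_{(0,1]}(t),\qquad \lambda_j',k_j',\beta_j>0. \tag{8}$$

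Primes distinguish the variational parameters from those of the model.

**Theorem 5.1.** *Assume equation 1, with any multiplicity. As $n\to\infty$,*

$$\sup_{q\in\mathcal Q_{(0,1]}}\Psi_K(q,g)+\lambda\log n\ \uparrow\ \log C_{\rm mf},$$

*where*

$$C_{\rm mf}=A\prod_{j=2}^dM_j,\qquad M_j=\sup_{\beta>0}\Big(\frac{e\beta}\lambda\Big)^\lambda B_j(\beta)\in(0,\infty). \tag{9}$$

*The same holds for the supremum over all product densities on $(0,1]^d$.*

*Proof.* The argument applies to either family. Put $\mu_j=E_{q_j}t^{2k_j}\in(0,1]$ and $D_j=\int_0^1q_j\log(q_j/t^{h_j})\,dt$, so that

$$\Psi_K(q,g)=-n\mu_1\cdots\mu_d-\sum_{j=1}^dD_j.$$

For the density $p_{j,\beta}(t)=t^{h_j}e^{-\beta t^{2k_j}}/B_j(\beta)$, we have $-\beta\mu_j-D_j=\log B_j(\beta)-\mathrm{KL}(q_j\|p_{j,\beta})$. Hence

$$\sup_{q_j}\,(-\beta\mu_j-D_j)=\log B_j(\beta). \tag{10}$$

Indeed, if $k_j>0$, then $p_{j,\beta}$ has the form in equation 8. If $k_j=0$, then $q_j\propto t^{h_j}e^{-\epsilon t}$ has that form for every $\epsilon>0$, and its divergence is at most $\epsilon$ because $q_j/p_{j,\beta}\le e^\epsilon$.

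Let $\nu=\mu_2\cdots\mu_d$. Optimizing $q_1$ by equation 10 with $\beta=n\nu$ gives

$$\sup_q\Psi_K(q,g)+\lambda\log n=\sup_{q_2,\dots,q_d}\Big[\log\big((n\nu)^\lambda B_1(n\nu)\big)+\sum_{j\ge2}(-\lambda\log\mu_j-D_j)\Big]. \tag{11}$$

By equation 6, the first term in the bracket increases with $n$ to $\log A$. An increasing limit is a supremum, and suprema commute. Therefore equation 11 increases to

$$\log A+\sum_{j\ge2}\sup_{q_j}\,(-\lambda\log\mu_j-D_j).$$

Now $-\lambda\log\mu=\max_{\beta>0}[\lambda\log(e\beta/\lambda)-\beta\mu]$, with the maximum attained only at $\beta=\lambda/\mu$. Exchanging suprema again and using equation 10,

$$\sup_{q_j}\,(-\lambda\log\mu_j-D_j)=\sup_{\beta>0}\Big[\lambda\log\frac{e\beta}\lambda+\log B_j(\beta)\Big]=\log M_j. \tag{12}$$

It remains to see that $M_j$ is finite. If $k_j=0$, then $M_j=1/(h_j+1)$. Otherwise $t^{h_j}\le t^{2k_j\lambda-1}$ on $(0,1]$, and the substitution $u=\beta t^{2k_j}$ gives

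$$M_j\le(e/\lambda)^\lambda\,\Gamma(\lambda)/(2k_j). \tag{13}$$

This completes the proof. $\square$

**Remark.** *The proof also supplies variational parameters. Suppose $m=1$ and all $k_j>0$. For $j\ge2$, the function $\beta^\lambda B_j(\beta)$ tends to zero at $0$ and at $\infty$, so it has a maximizer $\beta_j^*$. The density $q_j=p_{j,\beta_j^*}$ attains the supremum in equation 12, which forces $\mu_j=\lambda/\beta_j^*$. Take $q_1=p_{1,\beta_1}$ with $\beta_1=n\prod_{j\ge2}(\lambda/\beta_j^*)$. Then*

$$\Psi_K(q,g)=-\lambda\log n+\log C_{\rm mf}+\log\Big(1-\frac1{\Gamma(\lambda)}\int_{\beta_1}^\infty u^{\lambda-1}e^{-u}\,du\Big),$$

*so the convergence in Theorem 5.1 is exponentially fast in this case.*

Like the theorem of VIRS, Theorem 5.1 takes $b(\xi)$ to be constant. A factor $b(\xi)$ bounded between positive constants changes $\Psi_K$ by $E_q\log b$, which is bounded uniformly in $q$. Thus $\sup_q\Psi_K=-\lambda\log n+O(1)$ in that case too. This recovers the lower bound of Bhattacharya et al. (2020), together with a matching upper bound in every dimension.

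## 6 Measuring the gap

Let $m=1$. By Lemma 3.1 and Theorem 5.1, the **limiting variational gap** is

$$\Delta:=\lim_{n\to\infty}\Big[\log\bar Z_K(n)-\sup_{q\in\mathcal Q_{(0,1]}}\Psi_K(q,g)\Big]=\sum_{j=2}^d\log\frac{C_j}{M_j}. \tag{14}$$

The constants $M_j$ and $C_j$ come from the same integrand, $(e\beta/\lambda)^\lambda e^{-\beta t^{2k_j}}t^{h_j}$. Integrating in $t$ and then maximizing in $\beta$ gives $M_j$. Doing these in the opposite order gives $C_j$. The next result measures the difference, with the convention $\infty^{-2}=0$.

**Proposition 6.1.** *Assume equation 1 and $m=1$, and put $s_j=\lambda_j-\lambda$. There is a constant $c_\lambda>0$, depending only on $\lambda$, such that*

$$c_\lambda\min(1,s_j^{-2})\le\log\frac{C_j}{M_j}\le\frac\lambda2\,s_j^{-2}\qquad(j\ge2). \tag{15}$$

*Over any collection of such models with a common RLCT, $\Delta$ is bounded if and only if $\sum_{j\ge2}s_j^{-2}$ is bounded.*

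*Proof.* If $k_j=0$, then $M_j=C_j$ and equation 15 is trivial. Otherwise write $s=s_j$, and substitute $t^{2k_j}=e^{-x/s}$ and $\beta=\lambda e^a$ in the definition of $M_j$. This gives

$$\frac{M_j}{C_j}=\sup_{a\in\mathbb R}Ef(Y),\qquad f(y)=e^{\lambda(1+y-e^y)},\qquad Y=a-X/s,$$

where $X$ is a standard exponential variable.

For the upper bound in equation 15, take $a=\log(1+1/s)$, so that $Ee^Y=1$. Jensen's inequality yields

$$\log\frac{C_j}{M_j}\le-\lambda EY=\lambda\Big[\frac1s-\log\Big(1+\frac1s\Big)\Big]\le\frac\lambda{2s^2}.$$

For the lower bound, note that $Y$ has density at most $s$ for every $a$. Hence $|Y|\ge1/(4s)$ with probability at least $1/2$. The function $f$ increases on $(-\infty,0]$ to $f(0)=1$, and $f(y)\le f(-|y|)$ because $\sinh|y|\ge|y|$. Therefore

$$\log\frac{C_j}{M_j}\ge1-\frac{M_j}{C_j}\ge\frac12\Big[1-f\Big(-\frac1{4s}\Big)\Big].$$

The right side is positive, decreasing in $s$, and asymptotic to $\lambda/(64s^2)$ as $s\to\infty$. This proves equation 15.

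By the upper bound, a bound on $\sum_js_j^{-2}$ gives a bound on $\Delta$. Conversely, suppose $\Delta$ is bounded. The bound on the density of $Y$ gives $e^{-\Delta}\le M_j/C_j\le s_j\int_{\mathbb R}f$. The integral is finite, so the $s_j$ are uniformly bounded away from zero. The lower bound in equation 15 then bounds $\sum_js_j^{-2}$. $\square$

With the corrected value $C(d)=C/\Gamma(\lambda)$, the error in equation 3 tends to $\log\Gamma(\lambda)-\Delta$. For a fixed RLCT, Proposition 6.1 therefore gives the exact condition under which this limit is bounded independently of the dimension. It also shows that $C_{\rm mf}<C$ whenever at least two of the $k_j$ are positive.

## 7 Counterexamples

Let $w\in[0,1]^d$, let the input $x$ be uniform on $\{-1,1\}$, and consider the model

$$y\mid x,w\sim N(\sqrt2\,w^{\boldsymbol k}x,\ 1)$$

with true parameter $w_0=0$. Then $K(w)=w^{2\boldsymbol k}$, so we may take $g$ to be the identity.

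The **first example** has $\boldsymbol k=(2,1,\dots,1)$ and the uniform prior. Equation 1 holds exactly, with $\boldsymbol h=0$, $\lambda=1/4$ and $m=1$. For $j\ge2$ we have $C_j=2$ and

$$M_j=M:=\sup_{\beta>0}\,(4e\beta)^{1/4}\int_0^1e^{-\beta t^2}\,dt.$$

Taking $\beta=1$ and using $e^{-t^2}\ge1-t^2$ gives $M\ge\frac23(4e)^{1/4}>1$. Proposition 6.1 gives $M<2$. The three constants are

$$C_{\rm VIRS}(d)=\frac14,\qquad C_{\rm mf}=\frac{\Gamma(1/4)}4\,M^{d-1},\qquad C=\frac{\Gamma(1/4)}4\,2^{d-1}.$$

If $C(d)=C_{\rm VIRS}(d)$, the limiting error in equation 3 tends to $+\infty$ linearly in $d$. If $C(d)$ equals $C$ up to a factor independent of $d$, the limiting error tends to $-\infty$ linearly in $d$.

The **second example** shows that equation 3 with the value $C_{\rm VIRS}(d)$ fails even as a lower bound. Take $\boldsymbol k=(5,1,\dots,1)$ and the prior $4w_1^3$. Its normalizing factor shifts $\Psi_K$ by $\log4$ in every dimension. Here $\lambda=2/5$, $m=1$, and

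$$C_{\rm VIRS}(d)=\tfrac1{10}(5/2)^{d-1}.$$

Equation 13 gives $M_j\le\frac12(5e/2)^{2/5}\,\Gamma(2/5)<2.4$ for $j\ge2$. Hence $\log C_{\rm mf}-\log C_{\rm VIRS}(d)$ tends to $-\infty$ linearly in $d$.

Apart from the extra factor in equation 4, the proof in VIRS fails in its closing steps. It replaces $\log B_j(\beta_j)$ by $-\lambda_j\log\beta_j$. This discards one constant per coordinate, so the total discarded can be as large as $\log C(d)$ itself. It then chooses the $\beta_j$ to make the approximate expression equal the desired value. That choice neither shows that $\Psi_K$ reaches the value nor bounds the supremum from above.

## 8 Conclusion

In standard form, two exchanges of suprema reduce the asymptotic mean-field problem to one scalar maximization per coordinate. The generalized gamma family recovers $-\lambda\log n$ and attains the best limiting constant available to any product density in these coordinates. That constant is $C_{\rm mf}$, and it should replace $C(d)$ in the theorem of VIRS. It can be exponentially smaller in $d$ than the leading coefficient of the evidence.

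## References

Anonymous. Variational inference via resolution of singularities. Manuscript, n.d.

Anirban Bhattacharya, Debdeep Pati, and Sean Plummer. Evidence bounds in singular models: probabilistic and variational perspectives. arXiv:2008.04537, 2020.

Christopher M. Bishop. *Pattern Recognition and Machine Learning*. Springer, 2006.

Michael I. Jordan, Zoubin Ghahramani, Tommi S. Jaakkola, and Lawrence K. Saul. An introduction to variational methods for graphical models. *Machine Learning*, 37:183–233, 1999.

Shaowei Lin. *Algebraic Methods for Evaluating Integrals in Bayesian Statistics*. PhD thesis, University of California, Berkeley, 2011.

Sean C. Plummer, Anirban Bhattacharya, Debdeep Pati, and Yun Yang. Asymptotic behavior of the coordinate ascent variational inference in singular models. In *Conference on Parsimony and Learning*, PMLR 280:652–674, 2025.

Sumio Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

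Susan Wei and Edmund Lau. Variational Bayesian neural networks via resolution of singularities. arXiv:2302.06035, 2023.
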